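# Bottleneck Assignment for Many Matroid-Constrained Agents in a Near-Linear Expected Number of Consensus Runs

Claude

*Autonomous unpublished manuscript*

Abstract— **In the bottleneck assignment problem (BAP), tasks are allocated so that the largest cost incurred by an agent is as small as possible. Exact distributed algorithms are known when each agent performs at most one task. This paper treats agents that perform several tasks and tasks that need several agents. At every cost level, the task sets that an agent can perform are assumed to form a matroid known only to that agent. We give a randomised algorithm that always returns an optimal assignment. If the assignment has $N$ agent–task pairs, the expected number of max-consensus runs is $N$ times a polylogarithmic factor, and each run carries logarithmically many bits. This is a total for the whole team: the number of agents and the range of the integer costs enter only through logarithms. The same bound holds for minimising a sum of gross-substitutes costs. When each task needs one agent, both bounds are optimal up to polylogarithmic factors. The results concern communication, and local computation is unrestricted.**

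## I. INTRODUCTION

The bottleneck assignment problem (BAP) models missions whose outcome is decided by the slowest member of a team. Khoo, Wood, Manzie and Shames [1], [2] solve it exactly when each agent knows only its own costs. For $n$ agents and $n$ tasks, the algorithm in [1] makes $\mathcal{O}(n^3)$ max-consensus runs. Its authors propose as future work the case in which an agent performs several tasks or a task needs several agents.

Much is known when every agent performs one task. The cutting-plane method of Blikstad et al. [4] finds a maximum bipartite matching after revealing $\mathcal{O}(n\log n)$ edges; see also [5]. One max-consensus run suffices to select each edge. A search over thresholds therefore solves the BAP with $n$ agents in $\tilde{\mathcal{O}}(n)$ runs, where $\tilde{\mathcal{O}}$ hides polylogarithmic factors.

This argument relies on each dual constraint being a single edge. For a multi-task agent, a constraint is a whole bundle of tasks and may take $n$ bits to describe. Nor can the agent just announce single exchanges of one task for another, because exchanges that are feasible separately need not be feasible together.

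Existing methods for bundles either give up optimality or communicate more. The Consensus-Based Bundle Algorithm [3] is approximate. Exact allocation with general submodular valuations needs exponential communication, whereas polynomial communication suffices under the gross-substitutes condition [6], [7]. Under that condition, Paes Leme and Wong [8] find equilibrium prices with $\tilde{\mathcal{O}}(n)$ aggregate demand queries, but each answer is a vector with $n$ entries. For a constant number of agents with private matroids, simulating the matroid union algorithm of [9] takes $\tilde{\mathcal{O}}(n^{3/2})$ bits.

The main contribution of this paper is an exact algorithm in which the entire team announces only about as many bits as it takes to list the assignment. If each task needs one agent, the expected total is $\tilde{\mathcal{O}}(n)$, whatever the bundle sizes, and the number of agents enters only through logarithms. It matters that this is a total. In the setting of [1] there are at least $n$ agents, so $\tilde{\mathcal{O}}(n)$ bits from each of them would already suffice to send the whole cost matrix.

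The proof has three parts. First, a change of bundle is split into pieces that each involve at most two tasks. This step adapts Razborov's argument on submodular complexity measures [10]. Second, pieces are sampled across the whole team to update a common distribution over task prices. This step combines continuous exponential weights [11] with the reference point used in variance reduction [12]. Third, the reference bundles are shown to remain small enough to announce.

## II. BACKGROUND

Let $\mathcal{D}=\{1,\dots,m\}$ be the agents and $\mathcal{T}=\{1,\dots,n\}$ the tasks. Task $j$ needs $b_j\in\{1,\dots,m\}$ distinct agents, and $N=\sum_j b_j$. A *bundle* is a subset of $\mathcal{T}$. For a vector $p$ and a set $B$, write $p(B)=\sum_{j\in B}p_j$. The indicator vector of $B$ is $\mathbf{1}_B$, and $\oplus$ denotes symmetric difference.

**Definition 1.** *(Profile, assignment) A profile is a list of bundles $S=(S_1,\dots,S_m)$. Its load is $x(S)=\sum_i\mathbf{1}_{S_i}$ and its size is $|S|=\sum_i|S_i|$. It is an assignment iff $x(S)=b$.*

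**Definition 2.** *(Matroid) A nonempty family $\mathcal{I}$ of bundles is a matroid iff it is closed under taking subsets and, whenever $B,B'\in\mathcal{I}$ and $|B|<|B'|$, some $j\in B'\setminus B$ has $B\cup\{j\}\in\mathcal{I}$. The rank $r(B)$ is the largest size of a member of $\mathcal{I}$ contained in $B$.*

**Definition 3.** *(Gross-substitutes cost) A function $c:2^{\mathcal{T}}\to\mathbb{R}$ is a gross-substitutes (GS) cost iff for all bundles $B,B'$ and all $j\in B\setminus B'$, there is $F\subseteq B'\setminus B$ with $|F|\le1$ and*
$$c(B)+c(B')\ge c((B\setminus\{j\})\cup F)+c((B'\cup\{j\})\setminus F).$$

These are the M$^\natural$-convex set functions. Their negatives are the gross-substitutes valuations [14].

**Definition 4.** *(Submodularity) A function $\sigma$ is submodular iff $\sigma(X\vee Y)+\sigma(X\wedge Y)\le\sigma(X)+\sigma(Y)$ throughout its domain. Here $\vee,\wedge$ are union and intersection for sets, and coordinatewise maximum and minimum for vectors.*

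**Lemma 1.** *GS costs have the following properties.*

*(a) They are preserved by positive scaling and by adding an affine function of $\mathbf{1}_B$. If $r$ is a matroid rank function, then $|B|-r(B)$ is a GS cost.*

*(b) If $c$ is a GS cost and $h(p)=\max_B(p(B)-c(B))$, then $(p_0,p)\mapsto h(p-p_0\mathbf{1})$ is submodular on $\mathbb{R}^{n+1}$.*

*(c) If an assignment $S^*$ minimises a sum $\sum_ic_i(S_i)$ of GS costs, then there is $p\in\mathbb{R}^n$ such that every $S_i^*$ maximises $p(B)-c_i(B)$.*

*Proof:* See [13, Ch. 6] and [15] for (a). Part (b) is the conjugacy between M$^\natural$-convex and L$^\natural$-convex functions [13, Ch. 8]. Part (c) holds because the infimal convolution of the $c_i$ is M$^\natural$-convex, and so has a subgradient at $b$ [13, Chs. 6 and 11]. ■

We consider two kinds of cost. In both, $C$ is a positive integer.

**Assumption 1.** *Agent $i$ privately holds $\tau_i:2^{\mathcal{T}}\to\{0,\dots,C\}\cup\{\infty\}$. For every $\theta\in\{0,\dots,C\}$, the family $\{B\mid\tau_i(B)\le\theta\}$ is a matroid.*

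The BAP of [1] with integer costs is the case in which $b=\mathbf{1}$ and bundles of two or more tasks cost $\infty$. More generally, $\tau_i(B)$ may be the largest individual task cost in $B$, subject to any private matroid constraint. As another example, suppose an agent performs one task per time slot and each task has its own admissible slots. The earliest time by which the agent can finish $B$ then satisfies Assumption 1.

**Assumption 2.** *Agent $i$ privately holds a GS cost $c_i:2^{\mathcal{T}}\to\{-C,\dots,C\}$ with $c_i(\emptyset)=0$.*

The next two assumptions describe the distributed setting. Let $\kappa=\log_2(2mnC)$.

**Assumption 3.** *Agents communicate only through max-consensus runs. In one run, every agent enters a word of $\mathcal{O}(\kappa)$ bits, and all agents learn the largest word.*

On a synchronous connected network of diameter $D$, a run takes $D$ time steps [17]. A run can equally be used to find the smallest word.

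**Assumption 4.** *Every agent knows $m,n,b,C$ and its own index, and has private randomness. Local memory and computation, including real arithmetic, are unrestricted.*

**Problem 1.** *Under Assumptions 1, 3 and 4, find an assignment that minimises $\max_i\tau_i(S_i)$, or report that every assignment has infinite cost.*

**Problem 2.** *Under Assumptions 2–4, find an assignment that minimises $\sum_ic_i(S_i)$.*

## III. SOLVING THE MULTI-TASK BAP

We first solve Problem 2, using one subroutine as a black box. We then implement that subroutine, and finally reduce Problem 1 to Problem 2.

### A. Algorithm for Minimising the Total Cost

Each agent breaks ties by drawing independent uniform weights $w_{ij}\in\{1,\dots,10mn\}$ and forming the GS cost
$$\varphi_i(B)=100mn\Big((10m^2n^2+1)\,c_i(B)+\sum_{j\in B}w_{ij}\Big).\tag{1}$$
Let $U=\max\{U_0,10^4m^3n^3C\}$, where $U_0$ is a sufficiently large absolute integer constant. Then $\log U=\mathcal{O}(\kappa)$ and
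$$|\varphi_i(B)|+100n\le U/4.\tag{2}$$

A price vector $p\in\Omega:=[-U,U]^n$ offers a reward for each task. Define
$$a_{i,B}(p)=p(B)-\varphi_i(B),\qquad h_i(p)=\max_Ba_{i,B}(p),\qquad H(p)=\sum_ih_i(p)-b\cdot p.$$
The *excess* of a price vector and the *gap* of a profile are
$$e(p)=H(p)-\min_\Omega H,\qquad G_S(p)=\sum_i\big(h_i(p)-a_{i,S_i}(p)\big).$$
Both are nonnegative on $\Omega$. A profile $S$ is *demanded at* $p$ iff $G_S(p)=0$.

**Assumption 5.** *Given a profile $S$ whose load is known to all agents, and given $\delta\ge1$, the function* IMPROVE$(S,\delta)$ *produces a random profile $S'$ that is demanded at some point of $\Omega$. Agent $i$ knows $S'_i$. For every fixed $q\in\Omega$,*
$$\mathbb{E}\,G_{S'}(q)\le\tfrac1{10}G_S(q)+2e(q)+6\delta,\tag{3}$$
*and the expected number of runs is at most*
$$\mathcal{O}(n\kappa^5)\Big(1+\frac{G_S(q)+e(q)}{\delta}\Big).\tag{4}$$

Section III.C verifies this assumption. Let $\delta_1$ be the power of two in $[UN,2UN)$.

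**Algorithm 1** Algorithm for solving Problem 2.

Input: Private costs $c_i$, requirements $b$.
Output: An assignment of minimum total cost.

```
 1: loop
 2:     each agent i draws fresh weights and forms φ_i by (1)
 3:     S ← (∅, ..., ∅)
 4:     for δ = δ_1, δ_1/2, ..., 1 do
 5:         S ← IMPROVE(S, δ)
 6:         announce the pairs (i, j) with j ∈ S_i, one per run
 7:     end for
 8:     if x(S) = b then return S
 9: end loop
```

Line 6 takes $|S|+1$ runs. A demanded profile can have size $mn$, so this cost needs its own bound. The analysis applies (3) at two points. At an optimal price vector, it shows that $S$ converges to an optimal assignment. At the lowest corner of $\Omega$, it shows that $\mathbb{E}|S|=\mathcal{O}(N)$ throughout.

**Lemma 2.** *If Assumptions 2–5 hold, then Algorithm 1 terminates almost surely and returns a solution of Problem 2. Its expected number of runs is $\mathcal{O}(n\kappa^6+N\kappa)$.*

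*Proof:* See Appendix A. ■

### B. Splitting a Change of Bundle

**Definition 5.** *(Transport plan) Let $V$ be finite and let $y\in\mathbb{R}^V$ have $y(V)=0$. A transport plan for $y$ puts weights $f_{\xi\zeta}\ge0$ on the pairs with $y_\xi>0>y_\zeta$, such that the pairs containing any element $\xi$ have total weight $|y_\xi|$. The total weight of the pairs with exactly one element in $X$ is denoted $\mathrm{cut}_f(X)$.*

**Lemma 3.** *Let $|V|\ge2$, and let $\mathcal{L}\subseteq2^V$ contain $\emptyset$ and $V$ and be closed under union and intersection. Let $\sigma:\mathcal{L}\to\mathbb{R}$ be submodular with $\sigma(\emptyset)=\sigma(V)=0$. If $|y(X)|\le\sigma(X)$ for all $X\in\mathcal{L}$, then some transport plan $f$ for $y$ satisfies*
$$\mathrm{cut}_f(X)\le300(\log_2|V|)^2\,\sigma(X)\quad\text{for all }X\in\mathcal{L}.$$

*Proof:* See Appendix B. ■

**Definition 6.** *(Atom) Put $p_0:=0$. An atom is a nonzero function $\ell(p)=p_u-p_v-\omega$, where $u,v\in\{0,\dots,n\}$ and $\omega$ is a multiple of $U^{-3}$ with $|\omega|\le U^6$.*

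An atom fits in one word. Set $L=3\cdot10^4(\log_2U)^2$.

**Lemma 4.** *Fix an agent $i$ and bundles $B,B'$, and write $a=a_{i,B}$ and $a'=a_{i,B'}$. There are weights $f_\ell\ge0$ on the atoms such that, everywhere on $\Omega$,*
$$\Big|\sum_\ell f_\ell\,\ell-(a'-a)\Big|\le\frac1U,\tag{5}$$
$$\sum_\ell f_\ell\,|\ell|\le L\,(2h_i-a-a')+\frac1U.\tag{6}$$

*Proof:* See Appendix B. ■

By (6), the pieces have small total magnitude at any prices where both bundles are nearly best for the agent. The agent can choose the weights without knowing those prices.

### C. Distributed Implementation of IMPROVE$(\cdot)$

Let $C_1\ge1$ be the absolute constant of Lemma 7 in Appendix C, and set
$$\varepsilon=\frac1{16L},\quad\eta=\frac{\varepsilon}{4C_1},\quad R=n\ln(2U^4),\quad J=U^{12},\quad\alpha=\frac{R}{\delta J}.$$
Agent 1 also simulates a virtual agent 0. Let $\varepsilon_0=\varepsilon/2$, and let $\varepsilon_i=\varepsilon$ for $i\ge1$.

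All agents maintain the same probability density $\nu_t$ on $\Omega$. Its mean is $p^t$, and $s_t(\ell)=\int|\ell|\,d\nu_t$. In slot $t$, each agent has a weighted *list* of affine functions.

- Agent $i\ge1$ picks a bundle $S_i^t$ that maximises $a_{i,B}(p^t)$. Its list, with weights $f_{i\ell}$, is given by Lemma 4 for $B=S_i$ and $B'=S_i^t$. Both choices follow fixed deterministic rules.
- Agent 0 has the single function $\ell_0(p)=(x(S)-b)\cdot(p-p^t)$, with weight 1. Its list is empty if $\ell_0\equiv0$. Every agent knows $\ell_0$, so it never needs to be transmitted.

**Function 1** Distributed function to reduce the gap of a profile.

Input: Profile $S$ with known load, accuracy $\delta\ge1$.
Output: New profile $S'$.

```
 1: function IMPROVE(S, δ)
 2:     ν_1 ← uniform density on Ω
 3:     for t = 1, ..., J do
 4:         each i ∈ {0, ..., m} independently proposes at most one ℓ
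                from its list, taking ℓ with probability α f_iℓ s_t(ℓ)/η
 5:         if there is a proposal then
 6:             (i, ℓ) ← the proposal with the least index i
 7:             Y ← η ℓ / s_t(ℓ)
 8:             ν_{t+1} ← ν_t exp(−Y − ε_i |Y|), normalised
 9:         else
10:             ν_{t+1} ← ν_t
11:         end if
12:     end for
13:     agent 1 announces a uniformly random T ∈ {1, ..., J}
14:     return S^T
15: end function
```

**Remark 1.** *Slots without a proposal cost no communication. Between updates of $\nu_t$, the lists and probabilities do not change. Each agent can therefore draw the next slot in which it would propose, together with its proposal, using $J+1$ to mean "never". One run finds the smallest triple (slot, index, proposal). All agents then update the density and draw afresh. If there are $I$ updates, Function 1 takes at most $I+2$ runs.*

**Lemma 5.** *Under Assumptions 2–4, Function 1 is well defined and fulfils Assumption 5.*

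*Proof:* See Appendix C. ■

We can now state the main results.

**Theorem 1.** *Algorithm 1 solves Problem 2 with zero error in an expected $\mathcal{O}(n\kappa^6+N\kappa)$ max-consensus runs.*

*Proof:* Combine Lemmas 2 and 5. ■

**Theorem 2.** *Problem 1 can be solved with zero error in an expected $\mathcal{O}(n\kappa^7+N\kappa^2)$ max-consensus runs.*

*Proof:* For a threshold $\theta$, let $r_i$ be the rank function of $\{B\mid\tau_i(B)\le\theta\}$, and put $c_i(B)=|B|-r_i(B)$. By Lemma 1(a), this is a GS cost. It takes values in $\{0,\dots,n\}$ and vanishes exactly when $\tau_i(B)\le\theta$.

Apply Theorem 1, and use one more run to test whether all the returned bundles have zero cost. This finds an assignment with bottleneck at most $\theta$ if there is one. Binary search over $\theta\in\{0,\dots,C\}$ makes $\mathcal{O}(\kappa)$ such calls. If $\theta=C$ fails, then every assignment has infinite cost. ■

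## IV. COMMUNICATION ANALYSIS

### A. Completion Time

Since $n\le N$, both theorems give an expected $\tilde{\mathcal{O}}(ND)$ time steps on a network of diameter $D$, with messages of $\mathcal{O}(\kappa)$ bits. Only max-consensus is used. The same bound therefore holds on synchronous directed or time-varying networks, provided that $D$ is a known bound on the time needed to flood a message.

On a shared channel where agents can detect whether anyone is transmitting, a maximum can be found one bit at a time. The whole team then uses an expected $\tilde{\mathcal{O}}(N)$ one-bit slots.

### B. Optimality

**Proposition 1.** *Let $m\ge2$ and $b=\mathbf{1}$. Every zero-error algorithm for Problem 1 or Problem 2 needs $\Omega(n/\kappa)$ expected runs on some instance.*

*Proof:* Give agents 1 and 2 sets $X_1,X_2\subseteq\mathcal{T}$, and put $X_i=\emptyset$ for the others. For Problem 1, let $\tau_i(B)=0$ if $B\subseteq X_i$, and $\tau_i(B)=\infty$ otherwise. For Problem 2, let $c_i(B)=|B\setminus X_i|$, with $C=n$.

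The optimum is zero iff the complements of $X_1$ and $X_2$ are disjoint. Given a solution, one more run decides this. Two parties can simulate each run with $\mathcal{O}(\kappa)$ bits, and set disjointness needs $\Omega(n)$ bits even with bounded error [19]. ■

Algorithm 1 also makes the assignment public, which the algorithm of [1] does not. If every $b_j\le m/2$, there are at least $2^N$ assignments, and each is the unique optimum of some instance. Announcing the result then takes $\Omega(N)$ bits by itself.

### C. Limitations

No polynomial bound on local computation is claimed. The plan in Lemma 3 solves a linear programme with exponentially many constraints, and Function 1 evaluates $n$-dimensional integrals. The constants are also large. By contrast, the algorithm of [1] is deterministic and computationally light.

## V. CONCLUSIONS AND FUTURE WORKS

We have shown that agents with private matroid constraints can find an exact bottleneck assignment while announcing, in expectation and up to polylogarithmic factors, no more than a list of the assigned pairs. The same holds for minimising a sum of gross-substitutes costs. Neither large bundles nor a large team adds a polynomial factor. It remains open whether this total can be attained deterministically, or with polynomial local computation.

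## APPENDIX A
## PROOF OF LEMMA 2

Write $\varphi(S)=\sum_i\varphi_i(S_i)$ and
$$A_S(p):=H(p)-G_S(p)=(x(S)-b)\cdot p-\varphi(S).\tag{7}$$

*Correctness.* By (7), every assignment $S$ has $H(p)\ge-\varphi(S)$ for all $p$, with equality if $S$ is demanded at $p$. A returned profile is a demanded assignment, so it minimises $\varphi$. The weights $w_{ij}$ sum to at most $10m^2n^2$, so by (1) it also minimises $\sum_ic_i(S_i)$.

*Optimal prices.* Fix the weights of one pass through the outer loop, and let $S^*$ be an assignment that minimises $\varphi$. Put $\mu=100$ if $S^*$ is the only minimiser, and $\mu=0$ otherwise. We claim that some $p^*\in\Omega$ satisfies
$$G_{S^*}(p^*)=0,\qquad G_S(p^*)\ge\mu\quad\text{for every profile }S\ne S^*.\tag{8}$$
This is a quantitative form of the robust prices of [8].

Let $\varphi_i'(B)=\varphi_i(B)-\mu|B\oplus S_i^*|$, which is a GS cost by Lemma 1(a). The values of $\varphi$ are multiples of $100mn$, and the total subtracted is at most $\mu mn$. Hence $S^*$ is also optimal for $\varphi'$. Take prices from Lemma 1(c) for $\varphi'$.

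By (2), adding or removing one task changes $\varphi_i'$ by at most $U/2$. Thus every maximising bundle contains all tasks priced at least $U$, and none priced at most $-U$. Clipping the prices to $\Omega$ therefore leaves the maximising bundles unchanged. The clipped vector $p^*$ satisfies
$$a_{i,B}(p^*)+\mu|B\oplus S_i^*|\le a_{i,S_i^*}(p^*)$$
for all $i$ and $B$, which gives (8). It also follows that $\min_\Omega H=-\varphi(S^*)$ and $e(p^*)=0$.

*Convergence.* At most $N$ bundles of $S^*$ are nonempty, so $|\varphi(S^*)|\le UN/4$. The gap of the empty profile at $p^*$ is therefore $b\cdot p^*-\varphi(S^*)\le2UN\le2\delta_1$.

Suppose that $\mathbb{E}\,G_S(p^*)\le20\delta$ before the call with accuracy $\delta$. By (3), this expectation is at most $8\delta\le20(\delta/2)$ after the call. The supposition thus holds before every call. By (4), each call takes an expected $\mathcal{O}(n\kappa^5)$ runs.

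After the last call, $\mathbb{E}\,G_S(p^*)\le8$. If $\mu=100$, then (8) and Markov's inequality give $S=S^*$ with probability at least $0.92$.

*Size of the profiles.* Let $q^\circ=-U\mathbf{1}$. By (2), $h_i(q^\circ)=0$ for every $i$. Hence
$$G_S(q^\circ)=U|S|+\varphi(S)\ge\tfrac34U|S|,\qquad e(q^\circ)=UN+\varphi(S^*)\le2UN.$$
The empty profile has gap zero at $q^\circ$. Since $\delta<2UN$, (3) preserves the bound $\mathbb{E}\,G_S(q^\circ)\le20UN$. Consequently $\mathbb{E}|S|\le27N$ at every execution of line 6.

*Total cost.* A pass makes $\mathcal{O}(\kappa)$ calls, so its expected cost is $\mathcal{O}(n\kappa^6+N\kappa)$ for any weights.

The isolation lemma [16] states that if $k$ elements receive independent uniform weights in $\{1,\dots,M\}$, then any fixed nonempty family of subsets has a unique lightest member with probability at least $1-k/M$. Apply it to the solutions of Problem 2, viewed as sets of agent–task pairs. It gives $\mu=100$ with probability at least $0.9$.

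Each pass therefore succeeds with probability above $0.8$. The passes are independent and identically distributed, so the expected total cost is at most $1.25$ times that of one pass.

## APPENDIX B
## PROOFS OF LEMMAS 3 AND 4

The *cells* of sets $X_1,\dots,X_k\subseteq V$ are the classes of elements that lie in exactly the same sets. The random labelling in the next proof follows [10].

**Lemma 6.** *In the setting of Lemma 3, let $X_1,\dots,X_k\in\mathcal{L}$, and let $Q$ be any union of their cells. Then $y(Q)\le2\sum_r\sigma(X_r)$.*

*Proof:* Call $g:V\to\mathbb{Z}$ *admissible* if every level set $E_t=\{g\ge t\}$ lies in $\mathcal{L}$. For such $g$, put $\hat\sigma(g)=\sum_{t\in\mathbb{Z}}\sigma(E_t)$, which has finitely many nonzero terms.

Admissible functions are closed under $\vee$ and $\wedge$. The function $\hat\sigma$ is submodular, level by level, and adding an integer constant to $g$ does not change it. Since $y(V)=0$, we have $y\cdot g=\sum_ty(E_t)$, and so
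$$|y\cdot g|\le\hat\sigma(g).\tag{9}$$

For $X\in\mathcal{L}$, the level sets of $g+\mathbf{1}_X$ are $E_t\cup(E_{t-1}\cap X)\in\mathcal{L}$. Submodularity gives
$$\sigma(E_t\cup(E_{t-1}\cap X))\le\sigma(E_t)+\sigma(E_{t-1}\cap X)-\sigma(E_t\cap X).$$
The last two terms telescope when summed over $t$, so
$$\hat\sigma(g+\mathbf{1}_X)\le\hat\sigma(g)+\sigma(X).\tag{10}$$

Let $g_k=\sum_{r\le k}\mathbf{1}_{X_r}$. Let $\chi$ assign an independent uniform label in $\{0,1\}$ to each cell of $X_1,\dots,X_k$. We claim that $g_k+\chi$ is always admissible and that
$$\mathbb{E}\,\hat\sigma(g_k+\chi)\le\sum_{r\le k}\sigma(X_r).\tag{11}$$

For $k=0$ the function is constant. For the induction step, let $\chi,\chi'$ be independent labellings for $k$ sets, write $X=X_{k+1}$, and put
$$g=g_k+\chi+2\cdot\mathbf{1}_X,\qquad g'=g_k+\chi'+1.$$
Then $g\ge g'$ on $X$ and $g\le g'$ elsewhere. Hence $g\wedge g'$ equals $g_{k+1}$ plus the labelling that is $\chi'$ on $X$ and $\chi$ elsewhere. Likewise, $(g\vee g')-1$ equals $g_{k+1}$ plus the labelling with $\chi$ and $\chi'$ interchanged.

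Each of these labellings is uniform on the refined cells. In particular, every labelling of the refined cells occurs, which proves admissibility. Submodularity and (10) give
$$\hat\sigma(g\vee g')+\hat\sigma(g\wedge g')\le\hat\sigma(g_k+\chi)+\hat\sigma(g_k+\chi')+2\sigma(X).$$
Taking expectations and halving proves (11) for $k+1$.

Finally, obtain $\bar\chi$ from $\chi$ by flipping the labels on $Q$. Then $\bar\chi$ is also uniform, and $(\chi\vee\bar\chi)-(\chi\wedge\bar\chi)=\mathbf{1}_Q$. By (9) and submodularity,
$$y(Q)\le\hat\sigma(g_k+(\chi\vee\bar\chi))+\hat\sigma(g_k+(\chi\wedge\bar\chi))\le\hat\sigma(g_k+\chi)+\hat\sigma(g_k+\bar\chi).$$
Take expectations and apply (11). ■

*Proof of Lemma 3:* Write $M=|V|$, and note that $\sigma\ge0$. The transport plans form a nonempty polytope. By the minimax theorem, it suffices to fix weights $\lambda_X\ge0$ on $\mathcal{L}$ and to find a plan with
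$$\sum_{\xi,\zeta}f_{\xi\zeta}\,d(\xi,\zeta)\le300(\log_2M)^2\Lambda,$$
where
$$d(\xi,\zeta)=\sum_X\lambda_X|\mathbf{1}_X(\xi)-\mathbf{1}_X(\zeta)|,\qquad\Lambda=\sum_X\lambda_X\sigma(X).$$
By Carathéodory's theorem, we may assume that at most $M^2$ of the $\lambda_X$ are positive, without changing $d$ or $\Lambda$.

Say that a pair has *scale* $j$ if $2^j\le d(\xi,\zeta)<2^{j+1}$. For each scale $j$ that occurs, sample the sets with $\lambda_X\ge2^j/(2M^2)$ independently, each with probability $\min\{1,6\lambda_X2^{-j}\ln M\}$.

The ineligible sets contribute at most $2^{j-1}$ to any distance. A pair of scale $j$ is thus separated by no sampled set with probability at most $M^{-3}$. With probability at least $1/2$, all such pairs are separated. We can therefore fix a family $\mathcal{F}_j$ that separates them all and whose cost $\sigma_j=\sum_{X\in\mathcal{F}_j}\sigma(X)$ is at most twice the expected cost. It follows that
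$$\sum_j2^j\sigma_j\le2\sum_X\sigma(X)\sum_{j:\,2^j\le2M^2\lambda_X}\min\{2^j,6\lambda_X\ln M\}\le2\Lambda\big(2+6(2\log_2M+2)\ln M\big).\tag{12}$$
In the last step, the terms with $2^j\le\lambda_X$ sum to at most $2\lambda_X$, and there are at most $2\log_2M+2$ other terms.

Let $\mathcal{P}_j$ be the partition into the cells of $\bigcup_{j'\ge j}\mathcal{F}_{j'}$. These partitions are nested. Process them from finest to coarsest, ending with $\{V\}$. In each cell, pair the remaining positive and negative mass of $y$ until at most one sign is left. This produces a transport plan.

After $\mathcal{P}_j$ is processed, the remaining positive mass is $y(Q_j)$, where $Q_j$ is the union of the cells with positive sum. Only this mass can be placed on pairs of scale $j$, because their elements lie in different cells. Lemma 6 now gives
$$\sum_{\xi,\zeta}f_{\xi\zeta}\,d(\xi,\zeta)\le\sum_j2^{j+1}\cdot2\sum_{j'\ge j}\sigma_{j'}\le8\sum_j2^j\sigma_j.$$
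By (12), this is at most $300(\log_2M)^2\Lambda$. ■

*Proof of Lemma 4:* Put $\Gamma=2h_i-a-a'$, so that $\Gamma\ge|a'-a|$ on $\mathbb{R}^n$. Write $(a'-a)(p)=\gamma+\sum_{j=1}^n\beta_jp_j$, and put $\beta_0=-\sum_{j\ge1}\beta_j$. Then $\sum_{v=0}^n|\beta_v|\le2U$.

We encode price vectors as sets. Let $Z=U^4$, $K=U^8$ and
$$V=\{\bot,\top\}\cup\big(\{0,\dots,n\}\times\{1-Z,\dots,K+Z\}\big).$$
Then $|V|\le U^{10}$. For $z\in\{-Z,\dots,K+Z\}^{n+1}$, define
$$X_z=\{\bot\}\cup\{(v,k)\in V\mid k\le z_v\},\qquad P(z)=U^{-3}(z_j-z_0)_{j=1}^n.$$
Let $\mathcal{L}$ consist of these sets together with $\emptyset$ and $V$. Put $\sigma(X_z)=\Gamma(P(z))$ and $\sigma(\emptyset)=\sigma(V)=0$. By Lemma 1(b), $\sigma$ is submodular.

Set $y_{(v,k)}=U^{-3}\beta_v$, $y_\bot=\gamma$ and $y_\top=-\gamma$. Then $y(V)=0$ and $y(X_z)=(a'-a)(P(z))$. Lemma 3 provides a plan $f$ with $\mathrm{cut}_f\le L\sigma$ on $\mathcal{L}$.

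Let $p\in\Omega$ be a *grid point*, meaning that its coordinates are multiples of $U^{-3}$. For $r=1,\dots,K$, the vector $z^r=U^3(0,p)+r\mathbf{1}$ has $P(z^r)=p$. Let $\pi_\xi(p)$ be the fraction of the sets $X_{z^r}$ that contain $\xi$. Averaging over $r$ gives
$$\sum f_{\xi\zeta}(\pi_\xi-\pi_\zeta)(p)=(a'-a)(p),\qquad\sum f_{\xi\zeta}|\pi_\xi-\pi_\zeta|(p)\le L\Gamma(p).\tag{13}$$

Define the affine functions
$$\tilde\pi_\bot=1,\qquad\tilde\pi_\top=0,\qquad\tilde\pi_{(v,k)}(p)=\frac{K+1-k+U^3p_v}{K}.$$
At grid points, $\pi_\xi$ equals $\tilde\pi_\xi$ clipped to $[0,1]$. Clipping can occur only at the levels $k\le Z$ and $k\ge K+2-Z$. There are at most $4Z$ such levels, and clipping changes a value by at most $2Z/K$. Therefore
$$\sum_\xi|y_\xi|\,|\pi_\xi-\tilde\pi_\xi|\le4Z\cdot\frac{2U}{U^3}\cdot\frac{2Z}{K}=\frac{16}{U^2}.$$
The pairs containing $\xi$ have total weight $|y_\xi|$. Replacing $\pi$ by $\tilde\pi$ thus changes each left-hand side in (13) by at most $16/U^2$.

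Every nonzero difference $\tilde\pi_\xi-\tilde\pi_\zeta$ equals $U^3/K$ times an atom. Give that atom the weight $f_{\xi\zeta}U^3/K$, adding weights when atoms repeat. This proves (5) and (6) at grid points, with $16/U^2$ in place of $1/U$.

Every point of $\Omega$ is a convex combination of grid points within $\ell_\infty$-distance $U^{-3}$. The left-hand sides of (5) and (6) are convex, and $\Gamma$ is $4U$-Lipschitz in that norm. Both inequalities therefore hold on $\Omega$ with error at most $(16+4L)/U^2\le1/U$. ■

## APPENDIX C
## PROOF OF LEMMA 5

**Lemma 7.** *There is an absolute constant $C_1\ge1$ with the following property. If $Y$ is a constant or log-concave real random variable with $\mathbb{E}|Y|=\eta\le1/C_1$, and $0\le\varepsilon'\le1$, then*
$$\ln\mathbb{E}\exp(-Y-\varepsilon'|Y|)\le-\mathbb{E}Y-\varepsilon'\eta+C_1\eta^2.$$

*Proof:* Borell's lemma gives $\mathbb{E}|Y|^k\le(C_0k\eta)^k$ for all $k\ge1$, with $C_0$ absolute [18, Sec. 2.4]. Taylor's theorem gives
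$$\exp(-Y-\varepsilon'|Y|)\le1-Y-\varepsilon'|Y|+2Y^2\exp(2|Y|).$$
The last term has expectation at most $2\sum_{k\ge0}2^k(C_0(k+2)\eta)^{k+2}/k!$. This is $\mathcal{O}(\eta^2)$ when $\eta$ is below a small absolute constant. Now use $\ln x\le x-1$. ■

*The probabilities are valid.* For large $U_0$, we have $8L\le U$, $1/\eta\le U$ and $R\le U^2$. On $\Omega$, we have $|a_{i,B}|\le2U^2$ and $|\ell_0|\le2U^2$. By (6),
$$\sum_{i\ge0}\sum_\ell f_{i\ell}|\ell|\le2U^4\quad\text{on }\Omega.\tag{14}$$
For slot $t$, put
$$W'=\sum_{i\ge1}\sum_\ell f_{i\ell}\,s_t(\ell),\qquad W=W'+s_t(\ell_0).$$
All the proposal probabilities together sum to $\alpha W/\eta\le2U^{-5}$, so line 4 is well defined. The proposal $(i,\ell)$ is selected in line 6 with probability $\rho_i\,\alpha f_{i\ell}s_t(\ell)/\eta$. Here $\rho_i\in[1-2U^{-5},1]$ is the probability that no agent of lower index proposes.

*The potential.* Fix $q\in\Omega$. Let $u$ be the uniform density on a cube of side $U^{-3}$ that contains $q$ and lies in $\Omega$. Write $\langle\cdot\rangle$ for averages under $u$, and define the relative entropy
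$$R_t=\langle\ln(u/\nu_t)\rangle.$$
Then $R_t\ge0$ for all $t$, and $R_1=R$.

Each $\nu_t$ is log-concave, because $Y+\varepsilon_i|Y|$ is convex in $p$. Under $\nu_t$, every affine function is therefore a constant or log-concave random variable. If $(i,\ell)$ is selected, then
$$R_{t+1}-R_t=\langle Y+\varepsilon_i|Y|\rangle+\ln\int\exp(-Y-\varepsilon_i|Y|)\,d\nu_t.$$
By Lemma 7 and $C_1\eta=\varepsilon/4$, this is at most $\eta\,\Phi_i(\ell)/s_t(\ell)$, where
$$\Phi_i(\ell)=\big(\langle\ell\rangle-\ell(p^t)\big)+\varepsilon_i\langle|\ell|\rangle-\big(\varepsilon_i-\tfrac\varepsilon4\big)s_t(\ell).\tag{15}$$
By (14), $\sum_{i,\ell}f_{i\ell}|\Phi_i(\ell)|\le8U^4$. Replacing every $\rho_i$ by 1 thus changes $\sum\rho_if_{i\ell}\Phi_i(\ell)$ by at most $16/U\le1$. With $\mathbb{E}_t$ denoting expectation given the earlier slots,
$$\mathbb{E}_t[R_{t+1}-R_t]\le\alpha\Big(1+\sum_{i,\ell}f_{i\ell}\Phi_i(\ell)\Big).\tag{16}$$

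*The three terms of (15).* Write $G=G_S$ and $G_t=G_{S^t}$. By (7), $\ell_0=A_S-A_S(p^t)$. By (5), the weighted sum of all lists is then within 1 of $A_{S^t}-A_S(p^t)$ on $\Omega$. Also, $A_{S^t}(p^t)=H(p^t)$. The first terms therefore contribute at most
$$\langle e\rangle-\langle G_t\rangle-e(p^t)+2.\tag{17}$$

By (6), the second terms with $i\ge1$ contribute at most
$$\varepsilon\big(L\langle G\rangle+L\langle G_t\rangle+1\big).\tag{18}$$

For agent 0, use $\ell_0=e-G-e(p^t)+G(p^t)$. By (5) and Jensen's inequality,
$$G(p^t)=\sum_{i\ge1}\big(a_{i,S_i^t}-a_{i,S_i}\big)(p^t)\le W'+1.$$
The second term of agent 0 is thus at most
$$\tfrac\varepsilon2\big(\langle e\rangle+\langle G\rangle+e(p^t)+W'+1\big).\tag{19}$$

The third terms sum to $-\frac{3\varepsilon}4W'-\frac\varepsilon4s_t(\ell_0)$. Together with the term $\frac\varepsilon2W'$ in (19), this gives $-\frac\varepsilon4W$.

Add these bounds, using $\varepsilon L=1/16$ and $\varepsilon\le1/16$. The coefficient of $e(p^t)\ge0$ is negative, so that term can be dropped. The functions $e$, $G$ and $G_t$ are $U$-Lipschitz in the $\ell_\infty$-norm, so their averages under $u$ lie within $U^{-2}$ of their values at $q$. Inequality (16) becomes
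$$\mathbb{E}_t[R_{t+1}-R_t]\le\alpha\Big(\tfrac3{32}G(q)+\tfrac{33}{32}e(q)+4-\tfrac{15}{16}G_t(q)\Big)-\frac{\varepsilon\eta}4\cdot\frac{\alpha W}{\eta}.\tag{20}$$

*Summation.* The conditional probability of an update in slot $t$ is at most $\alpha W/\eta$. Let $I$ be the total number of updates. Sum (20) over $t=1,\dots,J$ and take expectations. Then use $R_{J+1}\ge0$, and divide by $\alpha J=R/\delta$. Since $T$ is uniform and independent of the slots, and $\delta\ge1$,
$$\tfrac{15}{16}\,\mathbb{E}\,G_{S^T}(q)+\frac{\varepsilon\eta\delta}{4R}\,\mathbb{E}I\le\tfrac3{32}G_S(q)+\tfrac{33}{32}e(q)+5\delta.$$

Both terms on the left are nonnegative. The first gives (3). The second gives (4), by Remark 1 and $R/(\varepsilon\eta)=\mathcal{O}(n\kappa^5)$. Finally, $S^T$ is demanded at $p^T\in\Omega$ by construction.
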